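# Spectral GNNs on Sparse Random Graphs Are Universal up to Local Eigenvectors

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear spectral graph neural network (GNN) can produce every one-dimensional prediction if the normalized Laplacian has no multiple eigenvalue and the input misses no frequency. On random graphs of bounded average degree the first condition fails, because small trees create repeated eigenvalues. We prove that such local structures are essentially the only obstruction. Fix any $d>1$ and take the random graph $G(n,d/n)$. Set aside the eigenvectors with $O(\log n)$ nonzero entries and a fixed finite set of frequencies. With high probability, the spectrum on the orthogonal complement is simple, and the constant vector contains every one of its frequencies. A linear GNN with bias is therefore universal modulo the part set aside, whatever the node features. The logarithmic support size is optimal. The main step is a sum–product argument showing that eigenvectors of large support have no additive structure.

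## 1 Introduction

Spectral GNNs make predictions by applying polynomial filters to graph signals. Wang & Zhang (2022) showed that these models are universal without any nonlinearity under two conditions: the normalized Laplacian has no multiple eigenvalue, and the node features miss no frequency. They found that both conditions nearly hold on ten benchmarks, and on this basis proposed a purely linear architecture.

Why should the conditions hold? Random matrix theory proves statements of this kind for other graph matrices, when degrees grow with the size of the graph. The citation benchmarks, however, have average degree below five. At bounded degree the first condition is false, since two identical trees hanging from one node carry an eigenvector and such pairs occur a linear number of times. The real question is whether anything else goes wrong.

We show that, outside finitely many frequencies, nothing else does. The result concerns the normalized Laplacian itself and holds for every average degree at which a giant component exists. It is exact: it covers every remaining eigenvalue, with no $o(n)$ error term. It needs no assumption on the features, because the bias supplies all the frequencies.

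There are two difficulties. A node of bounded degree carries too little randomness for the usual anticoncentration estimates to survive a union bound over $n$ eigenvalues. Moreover, resampling its neighbors changes their degrees, and hence changes the rest of the normalized Laplacian. We use instead the randomness in the shapes of pendant trees of logarithmic size, and amplify it with a sum–product argument.

## 2 Preliminaries

For a graph $H$, let $A_H$ be the adjacency matrix and $D_H$ the degree matrix, with entry $1$ at isolated nodes. The normalized Laplacian is $\hat L=I-D_H^{-1/2}A_HD_H^{-1/2}$. Throughout, $d>1$ is fixed and $G\sim G(n,d/n)$. For a subset $P$ of an abelian group, $\ell P$ denotes its $\ell$-fold sumset.

### 2.1 Linear GNNs

A **linear GNN** with bias and one output channel computes
$$Z=g(\hat L)(XW+b\mathbf 1),$$
where $X$ is the feature matrix, and the polynomial $g$, the vector $W$ and the scalar $b$ are learnable. The eigenvalues of $\hat L$ are its *frequencies*. A simple frequency is *missing* from a signal if its eigenvector is orthogonal to that signal.

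### 2.2 Eigenvectors and Sources

We work with
$$M_H(\lambda)=A_H-\lambda D_H,\qquad E_\lambda(H)=\ker M_H(\lambda).$$
The eigenspace of $\hat L$ at frequency $1-\lambda$ is $D_H^{1/2}E_\lambda(H)$. In the proofs, "eigenvalue" and "eigenvector" refer to $\lambda$ and $E_\lambda(H)$. Every eigenvalue is algebraic, with all its conjugates in $[-1,1]$. We write $\deg\lambda$ for its degree over $\mathbb Q$. A *source* of a vector $z$ is a node at which $M_H(\lambda)z$ is nonzero.

## 3 Related Work

### 3.1 Expressive Power of Spectral GNNs

The universality theorem of Wang & Zhang (2022) takes both conditions as hypotheses. Its extension to signals on node pairs also assumes a simple spectrum (Wang et al., 2026). Keriven et al. (2021) study universality on random graphs whose degrees grow at least logarithmically.

### 3.2 Simple Spectrum and Controllability

Tao & Vu (2017) proved that the adjacency matrix of a dense random graph has simple spectrum. Luh & Vu (2020) reached polynomially growing degrees, and Lopatto & Luh (2021) polylogarithmic ones. Christoffersen et al. (2025) treat the combinatorial Laplacian of dense graphs. O'Rourke & Touri (2016) proved that no adjacency eigenvector of $G(n,1/2)$ is orthogonal to $\mathbf 1$. Bourgade et al. (2026) obtain bulk universality for any diverging mean degree, which describes typical eigenvalues.

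### 3.3 Bounded Average Degree

Bordenave et al. (2017) and Salez (2020) describe the continuous part and the atoms of the limiting adjacency spectrum. The limit cannot distinguish simple eigenvalues from double ones. Closest to our result are Ferber et al. (2023) and Glasgow et al. (2023), who explain the single adjacency eigenvalue $0$ by combinatorial obstructions. Van de Berg & Van Werde (2026) study cospectrality in this regime by exchanging pendant trees.

### 3.4 Techniques We Build On

Tracking a corank as a random walk goes back to Costello et al. (2006), and Ferber et al. (2023) drive such a walk with high-degree nodes. Christoffersen et al. (2025) reshuffle neighbors to keep degrees fixed. The preprint arXiv:2612.35493 passes from zeros of eigenvectors to multiplicities by resampling a potential. Ferber et al. (2021) count structured vectors modulo a prime.

Our additive argument borrows the ring of approximate stabilizers from Bourgain et al. (2004), the iteration of $xy+z$ from Barak et al. (2006), and $\ell^2$-flattening from Bourgain & Gamburd (2008). Exchanging cospectral branches is due to Schwenk (1973), and the particular pair we use comes from Benjamini et al. (2006).

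## 4 Expressive Power on Sparse Random Graphs

This section states the main theorem and discusses its two parts. The proofs are given in the appendix.

**Theorem 4.1.** *For every $d>1$ there are a constant $C$ and a finite set $\Sigma\subset[0,2]$ with the following property. Let $\mathcal N$ be the span of all eigenvectors of $\hat L$ that have at most $C\log n$ nonzero entries or have frequency in $\Sigma$. With probability $1-o(1)$:*

1. *the restriction of $\hat L$ to $\mathcal N^\perp$ has no multiple eigenvalue;*
2. *no eigenvector in $\mathcal N^\perp$ is orthogonal to $\mathbf 1$.*

In particular, every frequency outside $\Sigma$ that is multiple or missing has an eigenvector supported on $O(\log n)$ nodes.

**Corollary 4.2.** *With probability $1-o(1)$, for all features $X$ and every target $Z\in\mathbb R^n$, some linear GNN with bias has output in $Z+\mathcal N$. If $Z$ uses only frequencies that do not occur in $\mathcal N$, the output can be exactly $Z$.*

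The theorem covers a linear number of frequencies, and its notion of locality cannot be tightened.

**Proposition 4.3.** *There is $c>0$ such that $\dim\mathcal N^\perp\ge cn$ with probability $1-o(1)$. Theorem 4.1 is false if $C\log n$ is replaced by $o(\log n)$.*

### 4.1 Multiple Eigenvalues

Attach to a node a random pendant tree with $n^{4\varepsilon}$ possible shapes. A simple eigenvalue can become double only if its eigenvector vanishes at that node, and then only for one shape. There are up to $n$ eigenvalues, so we need eigenvectors to have very few zeros.

Conjugate eigenvalues have the same multiplicity and can be counted once. It therefore suffices to allow about $n^{\varepsilon}\deg\lambda$ zeros in a test family of $n^{1-\varepsilon}$ nodes of large constant degree $k$.

A zero at a test node means that $k$ neighboring entries sum to zero. If this happens often, regrouping the neighbors at random shows that many entries lie in sets with small iterated sumsets. Section 5 rules this out.

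### 4.2 Missing Frequencies and the Bias

Wang & Zhang (2022) give a graph on which the bias cannot restore a missing frequency. Theorem 4.1 shows that on $\mathcal N^\perp$ it typically restores all of them. The proof exchanges pendant branches in a way that preserves the relevant eigenvalues but changes the inner products of their eigenvectors with $\mathbf 1$.

### 4.3 Scope

We do not determine the smallest possible $\Sigma$. We do not exclude that a frequency of $\mathcal N^\perp$ also occurs in $\mathcal N$. Like the original universality theorem, Corollary 4.2 allows filters of degree up to $n-1$ and does not bound their coefficients.

## 5 Additive Structure of Eigenvectors

After a pendant tree is eliminated, the eigenvector equation at its point of attachment reads $y=bu$. Here $u$ is the entry at that node, $y$ is a linear function of the rest of the vector, and $b$ depends on the shape of the tree. The theorem below says that few choices of shapes admit an additively structured solution.

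Fix $Q\ge1$ and an integer polynomial $q$ in several variables. Let $\mathcal B$ be a set of $K$ elements of a field. For distinct $\beta_0,\beta_1,\beta_2\in\mathcal B$, let $\beta$ be uniform on $\mathcal B\setminus\{\beta_0,\beta_1\}$ and put
$$\chi(\beta)=\frac{(\beta-\beta_0)(\beta_2-\beta_1)}{(\beta-\beta_1)(\beta_2-\beta_0)}.$$
Call $\mathcal B$ *expanding* if, for every such triple, $q$ evaluated at independent copies of $\chi(\beta)$ takes each value with probability at most $K^{-100Q^2}$. Products of vectors below are coordinatewise.

**Theorem 5.1.** *For every $Q\ge1$ there are a polynomial $q$, integers $I,\ell$ and a number $\alpha>0$ such that the following hold for all large $K$.*

*First, every set of $K$ real numbers is expanding.*

*Second, let $\mathcal B$ be an expanding set of size $K$ in a field $\mathbb F$. Let $S=S_0\supset\dots\supset S_I$ and $R$ be index sets with $|S_i|=2^{-i}t$ and $|R|=t$. For $x\in R$, let $P_x\subset\mathbb F$ satisfy $|\ell P_x-\ell P_x|\le K^Q$. Let $\mathcal W$ be a linear space of triples $(u,y,z)\in\mathbb F^S\times\mathbb F^S\times\mathbb F^R$ whose subspace $\{z=0\}$ has dimension at most $\alpha t$. Then at most $K^{(1-\alpha)t}$ vectors $b\in\mathcal B^S$ satisfy both conditions below.*

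- *(a) $\mathcal W$ contains a triple $(u,bu,z)$ with $u$ nowhere zero and $z_x\in P_x$ for all $x\in R$.*
- *(b) For $1\le i\le I$, the triples in $\mathcal W$ with $y=bu$ outside $S_i$ and $u=0$ on $S_{i-1}\setminus S_i$ form a space of dimension at most $\alpha t$.*

The theorem needs a fixed space $\mathcal W$, whereas the eigenvalue changes with the shapes. We therefore reduce modulo a prime of size $n^{O(1)}$. The reduced eigenvalue takes only $O(\deg\lambda\cdot\log n)$ bits to describe. This is negligible when $t\ge n^\varepsilon\deg\lambda$, which is the scale required in Section 4.1.

## 6 Conclusion

On every supercritical Erdős–Rényi graph of fixed average degree, both universality conditions hold exactly once local eigenvectors and finitely many frequencies are set aside. With unrestricted filter degree, nonlinearity and informative features are needed only to fit the part set aside. Quantitative versions, and other random graph models, are not addressed here.

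---

## A Results Used

In the appendices, *whp* means with probability $1-O(n^{-c})$ for some $c>0$. We may thus intersect polylogarithmically many such events.

**A1** (Szemerédi & Trotter, 1983). Any $m$ points and $m'$ lines in $\mathbb R^2$ have $O((mm')^{2/3}+m+m')$ incidences.

**A2** (Ruzsa calculus; Tao & Vu, 2006, Chapters 2 and 6). Let $\Delta\ge2$. For finite nonempty subsets of an abelian group, write $V\sim_\Delta V'$ if $|V+V'|\le\Delta\min(|V|,|V'|)$. Up to replacing $\Delta$ by $\Delta^{O(1)}$, this relation is transitive and is preserved by negating either set. It implies that $|2V-2V|\le\Delta^{O(1)}|V|$, and that $V'-V'$ and $2V-2V$ are covered by $\Delta^{O(1)}$ translates of $V-V$.

**A3** (Weighted Balog–Szemerédi–Gowers theorem; Tao, 2015, Section 1.4). Let $\sigma$ be a symmetric, finitely supported probability measure on an abelian group, with $\|\sigma*\sigma\|_2\ge\|\sigma\|_2/\Delta$ and $\Delta\ge2$. Then there is a symmetric set $\mathcal H$ of size at most $\Delta^{O(1)}\|\sigma\|_2^{-2}$ such that $2\mathcal H$ is covered by $\Delta^{O(1)}$ translates of $\mathcal H$, and some translate of $\mathcal H$ has measure at least $\Delta^{-O(1)}$.

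**A4** (Halász, 1977, in the form of Ferber et al., 2022). Given $T$ linearly independent triples of vectors in a real vector space, their sum with $3T$ independent uniform signs takes any given value with probability $O(T^{-3/2})$.

**A5** (Standard facts on $G$). The following hold whp.

- There are at most $dn$ edges, and all degrees are at most $3\log n/\log\log n$.
- There is a unique giant component, whose density concentrates around a positive continuous function of $d$.
- For each $\xi>0$ there is $r$ such that the other components with more than $r$ nodes contain at most $\xi n$ nodes in total.
- For some $c>0$, every set of $s\le cn$ nodes spans at most $3s/2$ edges.

## B Proofs

Every probability bound is understood after intersecting with the whp events established before it. When randomness is exposed step by step, we use only the consequences of those events for the graph exposed so far. At the first failure we stop and set the quantity being estimated to zero.

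### B.1 Supports of Vectors with Few Sources

Fix a set $V_1$ of $\lfloor\theta n\rfloor$ nodes. Let $V_0$ be its complement and $\Omega$ the largest component of $G[V_0]$.

For a node set $S$, let $\partial S$ be the set of outside nodes with a neighbor in $S$. A *unique neighbor* has exactly one. The *volume* of $S$ is its total degree, and its *Dirichlet eigenvalues* are the roots of the principal minor of $M_H(\lambda)$ on $S$.

If $S$ is the support of $z$, every unique neighbor of $S$ is a source. Every component of $H[S]$ that contains no source has $\lambda$ as a Dirichlet eigenvalue.

For a constant $r_1$, call $(S,J)$ a *cluster* of $H$ if:

- $J\subset S\cup\partial S$, and $J$ contains all unique neighbors of $S$;
- $H[S\cup S']$ is connected for some $S'$ disjoint from $S\cup J$ with $|S'|\le2|J|+|S|/r_1$.

**Lemma B.1.** *There are positive constants $c,C,\delta,\theta,\zeta,r_1$ and a finite set $\Lambda\supset\{0,\pm1\}$ with the following properties.*

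*(a) For $s\le\delta n$, the expected number of clusters of $G$ with $|S|=s$ and $|J|=j$ is at most $nC^{j+1}e^{-cs}$.*

*Moreover, whp $|\Omega|\ge\delta n$, and (b) and (c) hold whenever $H$ is $G$ with at most $\zeta n$ nodes of $V_1$ deleted, $\lambda\notin\Lambda$, and $z$ has at most $\zeta n$ sources.*

*(b) Either $z$ has at least $\delta n$ nonzero entries in $\Omega$, or it has at most $\delta n/4$ nonzero entries in all. We call $z$ **extended** or **confined** accordingly. The supports of all confined eigenvectors of $G$, over all $\lambda\notin\Lambda$, cover at most $\delta n/4$ nodes.*

*(c) If $z$ is confined with sources in a set $P$, its support splits into sets $S$ such that the restriction of $z$ to $S$ has its sources in $J=P\cap(S\cup\partial S)$. Each $(S,J)$ is a cluster, and $S$ has volume at most $12|S|+|J|$.*

*Proof.* Put $p=d/n$. Given $S$ of size $s\le4\delta n$, each outside node independently fails to be a unique neighbor with probability at most $e^{-sp(1-4\delta d)}$. Note that $d-1-\log d>0$.

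(a) Let $|S'|=i$, $y=s+i$, $|J\cap S|=j_1$ and $|J\setminus S|=j_2$. Choose $S\cup S'$ with a spanning tree, its subsets $S'$ and $J\cap S$, and the nodes of $J\setminus S$ with an edge from each to $S$. By Cayley's formula the expectation is at most
$$n(ed)^y\binom yi\binom y{j_1}\frac{(ds)^{j_2}}{j_2!}\,e^{-sp(1-4\delta d)(n-y-j_2)}.$$
Since $x^i/i!\le\xi^{-i}e^{\xi x}$ for $0<\xi<1$, this is at most
$$nC_\xi^{\,i+j}\exp\big(-(d-1-\log d-O(\xi+\delta))s\big).$$
Take $\xi$ and $\delta$ small, then $r_1$ large, and sum over $i$ and $j_1$.

(b) Count the sets of size $s\in[\delta n/4,4\delta n]$ with at most $\xi'n$ components and at most $\xi'n$ unique neighbors. The roots of the components and the unique neighbors can be chosen in $\exp(O(\xi'\log(1/\xi'))n)$ ways. The other nodes of the set and a rooted spanning forest contribute at most $(ed)^s$ in expectation. The remaining outside nodes contribute $e^{-ds(1-O(\delta+\xi'))}$. So for small $\xi'$, whp there is no such set.

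Let $\Lambda$ contain all possible Dirichlet eigenvalues of sets of volume at most $r_0$. The support of $z$ then has at most $\zeta n+2dn/r_0$ components, and at most $2\zeta n$ unique neighbors in $G$. For $r_0$ large and $\zeta$ small, its size is below $\delta n/4$ or above $4\delta n$.

Take $\delta$ below a third of the density of the giant component. Choose $\theta$ so that the giant has at most $\delta n$ nodes outside $\Omega$. For $r_0$ large, the other components of volume above $r_0$ contain at most $\delta n$ nodes. A component of smaller volume meets the support only if it contains a source, and for small $\zeta$ such components contain at most $\delta n$ nodes. This proves the dichotomy.

A union of supports of eigenvectors obeys the same bounds on components and unique neighbors. Adding one confined support at a time cannot jump over the forbidden interval, which gives the last claim.

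(c) Join two support nodes if they are adjacent or have a common neighbor outside $P$. Let $S$ be a class of the resulting equivalence relation. The restriction of $z$ to $S$ has its sources in $J$, so $J$ contains the unique neighbors of $S$.

By the last item of A5, at most $3|S|$ outside nodes have two or more neighbors in $S$, and together with $S$ they span at most $6|S|$ edges. This gives the volume bound. Hence, if $r_0\ge12r_1$, the graph $H[S]$ has at most $2|J|+|S|/r_1$ components. That many common neighbors outside $P$ suffice to connect them. ∎

We will enlarge $\Lambda$ once more, keeping it finite and closed under conjugation.

In a space $U$ of vectors with sources in a fixed set of at most $\zeta n$ nodes, the confined vectors form a subspace. Their supports together cover at most $\delta n/4$ nodes. Let $\nu(U)$ be the codimension of this subspace, and put $\nu_\lambda(H)=\nu(E_\lambda(H))$. Passing to a subspace of codimension $i$ lowers $\nu$ by between $0$ and $i$. Conjugate eigenvalues have the same $\nu_\lambda$.

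### B.2 Gadgets

Fix $j,j',j_0\in\{5,6,7,8\}$ with $j\ne j'$. A *hook* of length $L$ is a path $w_1\dots w_{2L+1}$ with pendant leaves, attached to the rest of the graph by one edge at $w_1$. Each pair $(w_{2i-1},w_{2i})$ carries $(j,j')$ or $(j',j)$ leaves, and $w_{2L+1}$ carries $j_0$ leaves. There are $2^L$ shapes, all with the same numbers of nodes and automorphisms.

Put $\rho=1/\lambda-\lambda$, let $j_i$ be the number of leaves at $w_i$, and define
$$\Theta_{2L+1}=\lambda-j_0\rho,\qquad \Theta_i=2\lambda-j_i\rho-1/\Theta_{i+1}.$$
Suppose all $\Theta_i$ are nonzero. Then the equations on a hook attached at $x$ determine its entries from the entry at $x$. Eliminating the hook adds $\tau=1/\Theta_1-\lambda$ to the $(x,x)$ entry of the matrix of the graph without the hook.

Call a real $\lambda\notin\Lambda$ *admissible* if, for every $L$, all $\Theta_i$ are nonzero and the $2^L$ values of $\tau$ are distinct.

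**Lemma B.2.** *Every eigenvalue outside $\Lambda$ is admissible for some triple $(j,j',j_0)$. Transcendental numbers are admissible for every triple.*

*Proof.* Suppose some conjugate of $\lambda$ has $|\rho|\ge1$, and work with that conjugate. The numbers $2\lambda-j_i\rho$ and $\lambda-j_0\rho$ have modulus at least $3$, so all $|\Theta_i|\ge5/2$. Put $\omega=|(j-j')\rho|$. By induction, two shapes have values of $\Theta_i$ within $6\omega/5$ of each other. At the first index where the shapes differ, these values differ by at least $\omega-(4/25)(6\omega/5)>0$. The remaining steps of the recursion are injective.

Otherwise the product formula gives a non-archimedean absolute value with $|\rho|>1$, and so $|\lambda|\ne1$. If $|\lambda|>1$, choose the triple so that $j+2$, $j'+2$ and $j_0+1$ are units. If $|\lambda|<1$, choose it so that $j,j',j_0$ are units. This is possible because any four consecutive integers contain two units. Then all $|\Theta_i|>1$, and the ultrametric inequality gives distinctness by the same induction.

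The first case applies to $\lambda=1/2$ for every triple. The relevant rational functions of $\lambda$ are therefore nonzero, which proves the last claim. ∎

There are finitely many triples, so we fix one and consider only admissible $\lambda$.

A *gadget* is a tree component of $G[V_1]$ whose other edges all end in $\Omega$. These endpoints are its *ports*. Put $N=\lfloor n^{1-\varepsilon}\rfloor$ and $N'=\lceil\log^2n\rceil$. We select the following gadgets, taking those with the smallest labels in each kind.

| Kind | Description | Number |
|---|---|---|
| short hook | hook of a large constant length | $\lfloor\theta_1n\rfloor$ |
| long hook | hook of length $\lceil4\varepsilon\log_2n\rceil$ | $N'$ |
| probe | hook of length $\lceil\kappa\log_2n\rceil$, with $K\ge n^\kappa$ shapes | $N$ |
| bridge | three-node path with a port at each end and a hook of probe length at each node | $N$ |
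| star | a single node, its *center*, with $k$ ports | $N$ |
| decorated star | a center with $k$ ports and a long hook | $N'$ |
| switch | a 30-node tree with one port, described in B.8 | $N$ |

Given $G[V_0]$, the expected number of gadgets of a kind with $y$ nodes is $\Omega_k(nC^{-y})$, where $C$ depends only on $d$. By Chebyshev's inequality, the required numbers exist whp if we choose $\varepsilon\le1/10$ small, then $\kappa<\varepsilon$ small, and $\theta_1$ small. We also make $\theta_1$ small enough that the selected gadgets have at most $\zeta n$ nodes. The constant $k$ is a large power of two, chosen last.

Condition on the node sets of the selected gadgets and on all edges not meeting them. All completions have the same number of edges, so they are equally likely. Hence the gadgets are independent, their ports are uniform in $\Omega$, and the hook shapes are uniform and independent. The ports of a single star form a uniform $k$-subset.

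A *working graph* is $G$ with some selected gadgets, or some hooks of decorated stars, deleted. An object is *prescribed* if it is specified in advance by indices of gadgets and their ports.

For a set $Y$ of stars, the *grounded* graph $H^Y$ is obtained by deleting the rows and columns of their centers from $M_H$, without changing any degree. A vector on $H^Y$ is thus a vector on $H$ that vanishes at those centers and may have sources there.

### B.3 Adding Hooks One at a Time

Attach a hook at $x$, so that $M$ becomes $M+\tau e_xe_x^T$. Let $E=\ker M$.

- If $E$ does not vanish at $x$, then $e_x$ is not in the range of $M$. For $\tau\ne0$ the new kernel is $\{v\in E:v_x=0\}$. So $\nu$ does not increase, and it decreases if the confined vectors vanish at $x$.
- If $E$ vanishes at $x$, write $e_x=Mu$. The kernel is unchanged unless $1+\tau u_x=0$. So $\nu$ increases for at most one shape, and then by one.

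Suppose we attach $T$ hooks in turn and follow some conjugacy classes, each with a tolerated value of $\nu$ equal to $0$ or $1$. Let $\Phi$ be the sum of $2^\nu$ over the classes that exceed their tolerated value. Assume that at each step:

- every positive $\nu$ decreases with probability at least $c$, and increases with probability at most $c/4$;
- the expected number of classes that newly exceed their tolerated value is at most $\varrho$.

Then $\mathbb E\Phi_{s+1}\le(1-c/4)\mathbb E\Phi_s+4\varrho$, so
$$\mathbb E\Phi_T\le(1-c/4)^T\Phi_0+16\varrho/c.\tag{1}$$
For hooks with uniform ports and at least $16/\delta$ shapes, the first assumption holds with $c=\delta/4$, by Lemma B.1(b).

**Lemma B.3.** *Let $H$ be a prescribed working graph containing all short hooks. Whp, $\nu_\lambda(H)\le2\log_2n$ for all admissible $\lambda$.*

*Proof.* For any working graph, $\det(\lambda D-A)$ is an integer polynomial with leading coefficient at most $e^{2dn}$. If $\lambda$ has multiplicity at least $\xi n$, its primitive minimal polynomial has degree at most $1/\xi$, leading coefficient at most $e^{2d/\xi}$, and all roots in $[-1,1]$. There are finitely many such $\lambda$, and we add them to $\Lambda$.

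Now delete the short hooks and attach them again. Apply (1) with tolerated value $1$, $\Phi_0\le n2^{\xi n}$ and $\varrho=n$. If $\xi$ is small compared with $\delta\theta_1$, then $\mathbb E\Phi_T=O(n)$. Markov's inequality finishes the proof. ∎

Let $r=\varepsilon_0\log n$. Define a deterministic set $\Lambda_n$ consisting of:

- the possible Dirichlet eigenvalues of trees of volume at most $13r$;
- the possible eigenvalues with $\deg\lambda\le12$ of graphs obeying the degree bound in A5.

There are $e^{O(r)}$ numbers of the first kind. A number of the second kind becomes an algebraic integer when multiplied by the least common multiple of the allowed degrees, which is $n^{o(1)}$. So there are $n^{o(1)}$ of these. We choose $\varepsilon_0$ so that $|\Lambda_n|\le n^\varepsilon$. Call $\lambda$ *regular* if it is admissible and not in $\Lambda_n$.

**Lemma B.4.** *Whp, $\nu_\lambda(G)=0$ for all admissible $\lambda\in\Lambda_n$, and $\nu_\lambda(G)\le1$ for all admissible $\lambda$ with $\deg\lambda>n^{1-3\varepsilon}$.*

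*Proof.* Delete the long hooks and attach them again. Lemma B.3 gives $\Phi_0\le n^3$. Any graph on at most $n$ nodes has at most $n^{3\varepsilon}$ classes of the second kind. So (1) applies with $\varrho\le(n^\varepsilon+n^{3\varepsilon})n^{-4\varepsilon}$. ∎

**Lemma B.5.** *There is $c_0>0$ with the following property. Take a prescribed, possibly grounded, working graph and a prescribed family of $T$ probes or switches in it. Outside an event of probability $ne^{-\Omega(T)}$, the following holds for all $\lambda\notin\Lambda$. If $\nu_\lambda\le c_0T$ after the family is deleted, then for each extended eigenvector at least $c_0T$ members contain a nonzero entry, counting the port as part of the member.*

*Proof.* Otherwise an extended eigenvector $v$ vanishes on a subfamily $\mathcal I$ of size at least $(1-c_0)T$, ports included. It remains an eigenvector when $\mathcal I$ is deleted. Each other member changes $\nu_\lambda$ by at most two, so the resulting graph has $\nu_\lambda\le3c_0T$.

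Fix $\mathcal I$ and one of the at most $n$ eigenvalues of that graph. Expose the ports of $\mathcal I$ in turn, requiring vectors to vanish at each. While an extended vector survives, each port lowers $\nu$ with probability at least $\delta/2$. Survival thus has probability $e^{-\Omega(\delta T)}$ for small $c_0$. For small $c_0$, this outweighs the number of choices of $\mathcal I$. ∎

### B.4 Confined Vectors Avoid Almost All Ports

Let $G_0$ be $G$ without its probes, bridges, stars and decorated stars. Let $P$ be the set of their ports.

**Lemma B.6.** *There are a constant $c_1>0$, independent of $k$, and a set $\Omega^\times$, determined by $G_0$ and the multiset of these ports, with the following properties.*

*(a) The set $\Omega^\times$ contains every repeated port. Whp $|\Omega^\times|\le n^{1-c_1}$, and each given port lies in $\Omega^\times$ with probability $O(n^{-c_1})$.*

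*(b) Let $\lambda$ be regular. Let $z$ be a confined vector on a working graph containing $G_0$, with all sources in $P$ or outside $G_0$. Then for all $x\in\Omega\setminus\Omega^\times$,*
$$z_x=0\quad\text{and}\quad\big(M_{G_0}(\lambda)\,z|_{G_0}\big)_x=0.$$

*Proof.* Let $\Omega^\times$ consist of:

- the repeated ports;
- the nodes within distance $2r$ of a cycle of length at most $2r$ in $G_0$;
- the sets $S\cup J$ over all clusters of $G_0$ with $|S|\le\delta n/4$ and $J=P\cap(S\cup\partial S)$, such that $|J|\ge2$ or $|S|>r$.

(a) The ports are uniform given $G_0$, and have density $\pi=O(n^{-\varepsilon})$. A cluster of $G_0$ remains a cluster of $G$ if no port lies in $S$, which has conditional probability $e^{-o(|S|)}$. So Lemma B.1(a) holds for $G_0$ with a smaller $c$.

A given set of $j$ nodes lies in $P$ with probability $O(\pi)^j$. Summing over clusters, the third part of $\Omega^\times$ has expected size $O(n\pi^2+ne^{-cr/2})$. It contains a given port with probability $O(\pi+e^{-cr/2})$. The first part obeys the same bounds. The second has expected size $e^{O(r)}\le\sqrt n$ if $\varepsilon_0$ is small.

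(b) The restriction of $z$ to $G_0$ has its sources in $P$. Split its support by Lemma B.1(c). It suffices to show that a resulting set $S\cup J$ that is not contained in $\Omega^\times$ misses $\Omega$.

For such a set, $|S|\le r$, $|J|\le1$, and the edges meeting $S$ form a tree. Since $\lambda\notin\Lambda_n$, every component of $G_0[S]$ contains a source. Thus $S$ is connected and contains $J$. Any node of $\partial S$ would have two neighbors in $S$ and close a cycle. So $S$ is a component of $G_0$ with at most $r$ nodes, and it misses $\Omega$. ∎

Call a port *clean* if it lies outside $\Omega^\times$, and a gadget clean if all its ports are. For $z$ as in (b), the equation at a port gives two consequences.

- **(C1)** $z$ has no source at a clean port of a grounded star, or of a probe that contains no source.
- **(C2)** If $z$ has no source at some port of a clean star, then $z$ vanishes at its center.

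### B.5 Prescribed Zeros Cancel Prescribed Sources

For $0\le s\le N'$, let $H_s$ be $G$ with the hooks of all but the first $s$ decorated stars deleted. In B.5 and B.7, $H$ is one of these graphs.

Let $Y$ be a prescribed set of stars. Let $S$ and $R$ be prescribed sets of equal size, consisting of ports of probes or of stars in $Y$. Assume $|S|+|Y|=O(n^{1-2\varepsilon})$. Let $U_\lambda(S,R)$ be the space of vectors on $H^Y$ that have their sources in $S$ and vanish on $R$.

**Lemma B.7.** *There is $c_2>0$, independent of $k$, such that for every $h$ the following event has probability at most $n^{3-c_2h}$: all ports in $S\cup R$ are clean, and $\nu(U_\lambda(S,R))\ge h$ for some regular $\lambda$.*

*Proof.* Delete the bridges and attach them one at a time. At each stage, $U=U_\lambda(S,R)$ and $U^*=U_\lambda(R,S)$ are the right and left kernels of a square submatrix of $M$.

By Lemma B.6 and (C1), we may stop unless the current graph has two properties for all regular $\lambda$. First, $U$ and $U^*$ have the same confined vectors, so that $\nu(U)=\nu(U^*)$. Second, within $\Omega$ these vectors are supported on a set $\Omega'$ of size at most $n^{1-c_1}$ that does not depend on $\lambda$.

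*One step.* Suppose the next bridge has distinct ports $x,x'$. After its hooks are eliminated, its three path nodes have independent diagonal entries $\vartheta_1,\vartheta_2,\vartheta_3$, each uniform on $K$ values. Minors are affine in each $\vartheta_i$. So with probability at least $1-3/K$, the rank equals its maximum over $\vartheta\in\mathbb R^3$.

For generic $\vartheta$, eliminating the path adds to the block at $x,x'$ the matrix
$$-\lambda I-\frac1{\vartheta_1\vartheta_2\vartheta_3-\vartheta_1-\vartheta_3}\begin{pmatrix}\vartheta_2\vartheta_3-1&1\\1&\vartheta_1\vartheta_2-1\end{pmatrix}.$$
This map of $\vartheta$ is birational onto the symmetric $2\times2$ matrices, because the determinant of the displayed $2\times2$ matrix is $\vartheta_2$ times the denominator. At maximal rank, the new nullity is therefore no larger than the nullity obtained by adding any symmetric block.

In particular, the nullity does not increase. It decreases if $u_x\ne0$ and $u^*_{x'}\ne0$ for some $u\in U$ and $u^*\in U^*$. To see this, add $aa^T$, where $a$ is supported on $\{x,x'\}$ and is orthogonal to neither vector.

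If $x,x'\notin\Omega'$, all confined vectors survive. Hence a positive $\nu$ decreases with probability at least $\delta^2/8$. Also, $\nu$ increases with probability at most $n^{-5c_2}$, where $c_2=\min(c_1,\kappa)/6$. It never increases by more than four, since a vector vanishing at both ports and both ends of the bridge restricts to the old kernel.

Let $f_s(\lambda)=n^{c_2\nu}$ after $s$ steps. For some constant $c>0$,
$$\mathbb E[f_{s+1}(\lambda)\mid\text{past}]\le(1-c)f_s(\lambda)+2.\tag{2}$$
By Lemma B.3, initially $\nu=O(n^{1-2\varepsilon})$. So $(1-c)^{N-1}f_0(\lambda)=o(1)$, uniformly in $\lambda$.

*All $\lambda$ at once.* At each stage, $\nu$ is $\dim U$ minus the dimension of the subspace of $U$ vanishing on $\Omega\setminus\Omega'$. Both spaces are kernels of matrices affine in $\lambda$. So $\nu$ agrees with its value at a fixed transcendental $\lambda_*$, except at no more than $2n$ *special* values.

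If $\lambda$ is first special at step $s\ge1$, then $f_s(\lambda)\le n^{4c_2}f_{s-1}(\lambda_*)$. Apply (2) to $\lambda_*$, and to each special value from the step at which it first appears. There are at most $2n(N+1)$ special values, so $\mathbb E\max_\lambda f_N(\lambda)\le n^3$. Markov's inequality gives the claim. ∎

### B.6 Proof of Theorem 5.1

**Real sets are expanding.** Let $\xi_1,\xi_2,\xi_3$ be independent, finitely supported real random variables whose atoms have mass at most $1/m$. Each is a mixture of uniform distributions on $m$-element sets.

Let $V$ be the set of values that $\xi_1\xi_2+\xi_3$ takes with probability above $m^{-5/4}$, so $|V|\le m^{5/4}$. Apply A1 to $m^2$ lines and $m|V|$ points. This gives $\mathbb P(\xi_1\xi_2+\xi_3\in V)=O(m^{-1/6})$. A sum of eight independent copies of $\xi_1\xi_2+\xi_3$ therefore has atoms of mass at most
$$8m^{-5/4}+O(m^{-4/3})\le m^{-6/5}.$$
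Starting from $m=K-2$, a bounded number of iterations defines $q$.

**The counting statement.** Choose $\gamma>0$ small in terms of $q$. Put $I=\lfloor Q/\gamma\rfloor+1$ and $\ell=3^I$. Choose $\alpha$ small in terms of all these, and take $K$ large enough that $K^\alpha\ge10\cdot2^I$. Let $\mathcal E$ be the set of vectors satisfying (a) and (b), and suppose $|\mathcal E|>K^{(1-\alpha)t}$. For $b\in\mathcal E$, fix a triple as in (a) and call its last component $z(b)$.

*Step 1: making $z$ determine the triple.* For each $b\in\mathcal E$, choose at most $\alpha t$ of the equations $y_w=b_wu_w$ that imply all the others on the subspace $\{z=0\}$. By pigeonholing, we may assume that these equations are the same for all $b$, while $|\mathcal E|\ge K^{(1-3\alpha)t}$. Restrict $\mathcal W$ to their solutions.

Let $S^\circ$ be the set of coordinates on which $\mathcal E$ is not constant. Then $|S\setminus S^\circ|\le3\alpha t$. A triple with $z=0$ satisfies $y=bu$ for all $b\in\mathcal E$, so it vanishes on $S^\circ$. Thus $(u,y)|_{S^\circ}$ is a linear function of $z$.

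*Step 2: finding a level with no loss.* A *vertex of level $i$* is an element $\beta\in\mathcal B^{S\setminus S_i}$, and its children are its extensions of level $i+1$. Call it *rich* if at least $2^{-i}K^{|S_i|-3\alpha t}$ members of $\mathcal E$ extend it. The root is rich. By averaging, a rich vertex of level $i$ has at least $2^{-i-1}K^{|S_{i+1}|-3\alpha t}$ rich children.

Let $U_\beta$ be the $3^{I-i}$-fold sumset of $\{z(b):b\in\mathcal E\text{ extends }\beta\}$, and put
$$h(\beta)=\frac{\log_K|U_\beta|}{|S_i|}.$$
At the root, $h\le Q$. Move to a rich child whenever this lowers $h$ by more than $\gamma$. We stop at a rich vertex $\beta$ of some level $i<I$.

Put $s=|S_{i+1}|\ge2^{-I}t$ and $J=(S_i\setminus S_{i+1})\cap S^\circ$, and write $|U_\beta|=N_0^2$. Identify the rich children of $\beta$ with a set $\mathcal G\subset\mathcal B^J$. Then
$$|\mathcal G|\ge2^{-I}K^{s-3\alpha t},\qquad |U_b|\ge N_0K^{-\gamma s}\quad(b\in\mathcal G).$$
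Since $z(b)$ determines $b=y/u$ on $J$, we have $N_0^2\ge|\mathcal G|$. Hence $K^{s/3}\le N_0\le K^{Qs}$.

For $b\in\mathcal G$ and $J'\subset J$,
$$\text{the map }z\mapsto u|_{J'}\text{ on }U_b\text{ has fibers of size at most }K^{Q(s-|J'|+\alpha t)}.\tag{3}$$
Indeed, by (b) the differences within a fiber lie in a subspace of dimension at most $s-|J'|+\alpha t$. They are determined by that many coordinates, and coordinate $x$ lies in $\ell P_x-\ell P_x$.

*Step 3: cross ratios nearly preserve one set.* At most $2^sK^{s-5\alpha t}\le|\mathcal G|/10$ vectors agree with a given vector in more than $5\alpha t$ coordinates. So we can choose $b^0,b^1,b^2\in\mathcal G$ and then, by pigeonholing, sets $J'\subset J$ and $\mathcal G'\subset\mathcal G$ such that:

- $|J'|\ge s-O(\alpha t)$, and $\mathcal G'$ has at least $K^{s-O(\alpha t)}$ distinct restrictions to $J'$;
- in every coordinate of $J'$, the vectors $b^0,b^1,b^2$ are distinct, and each $b\in\mathcal G'$ differs from $b^0$ and $b^1$.

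Let $\mathcal A_b$ be the image of $U_b$ under $z\mapsto u|_{J'}$, and put $\Delta=K^{2\gamma s}$. By (3), $|\mathcal A_b|\ge N_0/\Delta$.

We have $U_{b^0}+U_b+U_{b^1}\subset U_\beta$, and the map $z\mapsto(y-b^1u)|_{J'}$ vanishes on $U_{b^1}$. Therefore
$$|(b^0-b^1)\mathcal A_{b^0}+(b-b^1)\mathcal A_b|\le N_0^2/|U_{b^1}|\le\Delta N_0.$$
The same holds with $b^0$ and $b^1$ exchanged. By A2, for $b\in\mathcal G'\cup\{b^2\}$,
$$\frac{b-b^0}{b-b^1}\,\mathcal A_{b^0}\sim_{\Delta^{O(1)}}\mathcal A_{b^1}.$$
Comparing $b$ with $b^2$ gives $\chi(b)\mathcal A_{b^0}\sim_{\Delta^{O(1)}}\mathcal A_{b^0}$, where $\chi$ is the coordinatewise cross ratio with respect to $b^0,b^1,b^2$.

Put $\mathcal D=\mathcal A_{b^0}-\mathcal A_{b^0}$. By A2, both $2\mathcal D$ and $\chi(b)\mathcal D$ are covered by $\Delta^{O(1)}$ translates of $\mathcal D$, and $|2\mathcal D|\le K^{2Qs}$. The covering property passes to sums and products of multipliers. So for $b^{(1)},b^{(2)},\ldots\in\mathcal G'$ and
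$$\psi=q\big(\chi(b^{(1)}),\chi(b^{(2)}),\dots\big),$$
the set $\psi\mathcal D$ is covered by $\Delta^{C_q}$ translates of $\mathcal D$. Here $C_q$ depends only on $q$.

*Step 4: there are too many multipliers.* For small $\gamma$, the covering gives $\mathcal A'\subset\mathcal A_{b^0}$ with $|\mathcal A'|\ge K^{s/5}$ and $\psi(\mathcal A'-\mathcal A')\subset2\mathcal D$. By (3), at most $2^sK^{s/10+O(Q\alpha t)}<K^{s/5}$ elements of $\mathcal A_{b^0}$ differ from a given one in fewer than $s/(10Q)$ coordinates. So some $a\in\mathcal D$ has at least $s/(10Q)$ nonzero coordinates and satisfies $\psi a\in2\mathcal D$.

Now draw the $b^{(i)}$ independently and uniformly from $\prod_{w\in J'}(\mathcal B\setminus\{b^0_w,b^1_w\})$. There are at most $K^{4Qs}$ possible pairs $(a,\psi a)$. Since $\mathcal B$ is expanding, each pair is realized with probability at most $K^{-10Qs}$. So the probability that every $b^{(i)}$ is a restriction of a member of $\mathcal G'$ is at most $K^{-6Qs}$. By Step 3, this probability is at least $K^{-O_q(\alpha t)}$. For small $\alpha$ this is a contradiction. ∎

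### B.7 Extended Eigenvectors Vanish at Few Stars

Apply Theorem 5.1 with $Q=101/\kappa$ to obtain $q,I,\ell,\alpha$. Put
$$\ell_0=\lceil300/\varepsilon\rceil,\qquad \ell_1=2\ell_0\ell,\qquad \varepsilon_1=\min(\varepsilon,\kappa\alpha)/4.$$
None of these constants depends on $k$. Call a subset $V$ of an abelian group *structured* if $|\ell_1V-\ell_1V|\le n^{101}$. Homomorphic images of structured sets are structured.

Let $t$ be a power of two in $[n^\varepsilon,2n^{1-2\varepsilon}]$. Whp, for every such $t$ and every $H=H_s$:

- all but an $o(1)$ fraction of the first $t$ stars, and of the first $tN'$ probes, are clean;
- the bound of Lemma B.3 holds for $H$ with those probes deleted.

In the next two lemmas, $B\subset Y$ are prescribed sets of stars with $|B|\ge t/2$ and $|Y|\le2t$. The number $\lambda$ ranges over the regular eigenvalues of $H^Y$ with $\deg\lambda\le tn^{-\varepsilon}$. Call a vector *tame* if its entries are integer polynomials in $\lambda$ of degree at most $n$, with coefficients of modulus at most $e^{n^2}$.

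**Lemma B.8.** *For large $k$, the following event has probability at most $n^{-4t}$. The stars in $B$ are clean, and for some $\lambda$ and some tame extended $v\in E_\lambda(H^Y)$, at least $1\%$ of the ports of $B$ are covered by at most $n^{\varepsilon_1}$ sets, on each of which the values of $v$ form a structured set.*

*Proof.* Put $t'=kt/256$, and let $R$ consist of $t'$ covered ports.

Apply Lemma B.5 to the first $tN'$ probes. Its hypothesis holds because grounding $Y$ changes $\nu$ by at most $2t$. So, outside probability $ne^{-\Omega(t\log^2n)}$, the vector $v$ is nonzero on a set $S$ of $t'$ clean ports of these probes. Define $S_0\supset\dots\supset S_I$ by halving $S$ repeatedly in index order. There are $n^{o(t)}$ choices of $(S,R)$.

Let $M'$ be the matrix of $H^Y$ with the probes at $S$ deleted, and let
$$\mathcal W=\{(u|_S,\,-(M'u)|_S,\,u|_R):M'u\text{ is supported on }S\}.\tag{4}$$
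Let $\mathcal B$ be the set of the $K$ values of $\tau$ for a probe, and let $b\in\mathcal B^S$ list the values of the actual probes. Then $v$ gives a triple $(u,bu,z)\in\mathcal W$ with $u$ nowhere zero.

Confined vectors give the zero triple, by Lemma B.6. Apply Lemma B.7 to $(S,R)$ and to the pairs $(S_i,S_{i-1}\setminus S_i)$. Outside probability $n^{-c_2\alpha t'+o(t)}$, all dimension hypotheses of Theorem 5.1 hold over $\mathbb R$, with $t'$ in place of $t$.

*Reduction modulo a prime.* List the following nonzero numbers:

- the entries of $v$ on $S$;
- the denominators and nonzero differences of the elements of $\mathcal B$, and of the values of $q$ at their cross ratios;
- one maximal nonzero minor for each of the $O(I)$ matrices whose ranks give the dimensions above.

After clearing denominators, these are $n^{O(1)}$ integer polynomials in $\lambda$, with degrees $n^{O(1)}$ and coefficients at most $\exp(n^{O(1)})$. The number $n!\,\lambda$ is an algebraic integer. So their product, times a suitable power of $n!$, is a nonzero algebraic integer of norm at most $\exp(n^{O(1)})$ in modulus.

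Some prime $p$ with $n<p\le n^{O(1)}$ does not divide this norm. A prime ideal above $p$ gives a homomorphism from $\mathbb Z[\lambda]$ to $\mathbb F=\mathbb F_{p^f}$, with $f\le tn^{-\varepsilon}$, under which all listed numbers stay nonzero. Over $\mathbb F$, the set $\mathcal B$ still has $K$ elements and is expanding. The space defined by (4) over $\mathbb F$ still satisfies the dimension hypotheses.

*Describing the structured sets.* Let $V\subset\mathbb F$ be the image of one of the structured sets. Choose a maximal $F\subset V$ such that, for each $i\le\ell_0$, distinct $i$-element subsets of $F$ have distinct sums. Then $\binom{|F|}{\ell_0}\le n^{101}$, so $|F|\le n^{\varepsilon/2}$. By maximality,
$$V\subset P_F:=\ell_0F-(\ell_0-1)F.$$
Also $\ell P_F-\ell P_F\subset\ell_1V-\ell_1V$, which has at most $n^{101}\le K^Q$ elements.

*The union bound.* The field, the image of $\lambda$ and all the sets $F$ can be chosen in
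$$\exp\big(O(tn^{-\varepsilon}\cdot n^{\varepsilon/2+\varepsilon_1}\log n)\big)=e^{o(t)}$$
ways. The ports of $R$ can be assigned to these sets in at most $n^{\varepsilon_1t'}$ ways.

Fix these choices, together with $S$ and $R$. Condition on everything except the shapes of the probes at $S$. Then $\mathcal W$, $\mathcal B$ and the sets $P_x$ are fixed, and $b$ is uniform on $\mathcal B^S$. By Theorem 5.1, the conditional probability of the event is at most $n^{-\kappa\alpha t'}$.

The total probability is at most
$$ne^{-\Omega(t\log^2n)}+n^{-c_2\alpha t'+o(t)}+n^{-\kappa\alpha t'/2+o(t)},$$
which is below $n^{-4t}$ for large $k$. ∎

For a star $w$, let $a_w(u)$ be the sum of $u$ over the ports of $w$.

**Lemma B.9.** *For large $k$, outside probability $n^{-3t}$, the following holds for every $\lambda$. If the stars in $B$ are clean and some extended $v\in E_\lambda(H^Y)$ has $a_w(v)=0$ for all $w\in B$, then the functionals $(a_w)_{w\in B}$ have rank at least $0.9|B|$ on $E_\lambda(H^Y)$.*

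*Proof.* We first record a consequence of A3. Let $\mu$ be a finitely supported probability measure on an abelian group, and suppose $\mu^{*k/2}$ has an atom of mass above $n^{-100}$. We claim that, for large $k$, some structured set has measure at least $n^{-\varepsilon_1}$.

Write $k=2^{g+3}$. Let $\sigma$ be the law of the difference of two independent samples from $\mu$, and put $\sigma_i=\sigma^{*2^i}$. By Cauchy–Schwarz, $\|\sigma_g\|_2^2\ge n^{-100}$. The norms $\|\sigma_i\|_2$ are nonincreasing and at most one. So some $i<g$ has $\|\sigma_{i+1}\|_2\ge n^{-50/g}\|\sigma_i\|_2$.

Now A3 gives a set $\mathcal H$ with $|2\ell_1\mathcal H|\le n^{100+O(\ell_1/g)}$ and a translate of $\sigma_i$-measure at least $n^{-O(1/g)}$. Since $\sigma_i$ is an average of translates of $\mu$, some translate of $\mathcal H$ has at least this $\mu$-measure. This proves the claim for large $g$.

Next, condition on everything except how the $k|B|$ distinct ports are divided among the stars of $B$. This division is uniform. It affects neither the matrix of $H^Y$ nor which ports are clean. Fix one of the at most $n$ eigenvalues and expose the stars in turn.

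Before each step, let $E$ be the subspace of $E_\lambda(H^Y)$ annihilated by the functionals exposed so far. Each port $x$ defines an element $\phi_x:u\mapsto u_x$ of the dual of $E$.

We maintain a growing set of *marked* ports. Let $\mu$ be the law of $\phi_x$ for a uniform unmarked port. While $\mu^{*k/2}$ has an atom of mass above $n^{-100}$, use the claim to mark at least an $n^{-\varepsilon_1}$ fraction of the unmarked ports, chosen so that their $\phi_x$ form a structured set. Halt if $1\%$ of all ports are marked.

Suppose that we halt and that the common kernel of all the $a_w$ contains an extended vector. By Cramer's rule this kernel has a tame basis, and one basis vector $v$ is extended. It lies in every space $E$ encountered, so its values on each marked set are structured. There are at most $n^{\varepsilon_1}$ marked sets. This is the event of Lemma B.8.

Suppose instead that we never halt. Then at most $2\%$ of the stars have more than $k/2$ marked ports. Call one of the first $99\%$ of the steps *exceptional* if its star has at least $k/2$ currently unmarked ports and its functional vanishes on $E$.

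At such a step, the star is drawn from at least $1\%$ of the ports. Comparing with independent sampling from all ports, the step is exceptional with conditional probability $O_k(n^{-100})$. If the final rank is below $0.9|B|$, at least $0.07|B|-1$ steps are exceptional. Including the choice of $\lambda$, this has probability at most
$$n\,2^{|B|}\,O_k(n^{-100})^{0.07|B|-1}\le n^{-3.4t}.\qquad∎$$

**Lemma B.10.** *Whp, for every $H=H_s$ and every regular $\lambda$ with $\deg\lambda\le n^{1-3\varepsilon}$, each extended eigenvector vanishes at the centers of at most $4n^\varepsilon\deg\lambda$ clean stars.*

*Proof.* Let $t$ be the power of two in $[n^\varepsilon\deg\lambda,\,2n^\varepsilon\deg\lambda)$. Suppose an extended eigenvector vanishes at $2t$ clean centers. Choose a set $B$ of $t$ of these stars outside the first $t$ stars. Choose a set $B'$ of $t/2$ clean stars among the first $t$.

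There are at most $(2n)^t$ such pairs. So whp Lemma B.9 holds for all of them, both for $B\subset B$ and for $B'\subset B\cup B'$. Apply Lemma B.7 with $S=R=\emptyset$ to the at most $2^t$ choices of $B'$. Whp,
$$\nu_\lambda(H^{B'})<0.3t.\tag{5}$$
By (C1) and (C2), grounding clean stars does not change the confined eigenvectors, and the functionals of clean stars annihilate them.

Our eigenvector belongs to $E_\lambda(H^B)$ and is annihilated by $a_w$ for all $w\in B$. Lemma B.9 gives $\nu_\lambda(H^B)\ge0.9t$.

Since $0.9t>|B'|$, some extended vector in $E_\lambda(H^B)$ also vanishes at the centers of $B'$. It belongs to $E_\lambda(H^{B\cup B'})$ and is annihilated by $a_w$ for $w\in B'$. By Lemma B.9, at least $0.45t$ of these functionals are independent on that space.

Restore the centers of $B'$, beginning with those whose functionals are independent. Bordering a symmetric matrix by a column that is not orthogonal to its kernel cuts the kernel by that column's equation. Any other bordering raises the nullity by at most one. Hence
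$$\nu_\lambda(H^B)\le\nu_\lambda(H^{B\cup B'})-0.45t+0.05t,$$
so $\nu_\lambda(H^{B\cup B'})\ge1.3t$. Restoring the $t$ centers of $B$ instead leaves $\nu_\lambda(H^{B'})\ge0.3t$. This contradicts (5). ∎

### B.8 Proof of Theorem 4.1

Let $\Sigma=\{1-\lambda:\lambda\in\Lambda\}$, where $\Lambda$ includes the exceptions for all triples $(j,j',j_0)$.

By Lemma B.1(c) with $P=\emptyset$, a confined eigenvector of $G$ is a sum of eigenvectors supported on clusters with $J=\emptyset$. By Lemma B.1(a), whp all these clusters have at most $C\log n$ nodes. So for $\lambda\notin\Lambda$, the multiplicity of $1-\lambda$ on $\mathcal N^\perp$ is $\nu_\lambda(G)$.

**No multiple eigenvalue.** By Lemmas B.2 and B.4, it remains to treat regular $\lambda$ with $\deg\lambda\le n^{1-3\varepsilon}$.

The port sets of the $N+N'$ stars and decorated stars are independent and identically distributed. So $H_0,H_1,\dots,H_{N'}=G$ can be generated by attaching independent long hooks, each at a uniformly chosen center that has none yet. Stop if the chosen star is not clean. By Lemma B.6(a), whp this never happens.

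Confined eigenvectors vanish at clean centers, by (C2). By Lemma B.10, an extended eigenvector vanishes at no more than $5n^\varepsilon\deg\lambda=o(N)$ of the clean centers available. So, unless we stop, a positive $\nu_\lambda$ decreases with probability at least $1/2$. A class passes from $\nu_\lambda=1$ to $\nu_\lambda=2$ with probability at most
$$\frac{5n^\varepsilon\deg\lambda}{N}\cdot n^{-4\varepsilon}.$$
The degrees of the classes of eigenvalues sum to at most $n$. Thus (1) applies with $\varrho=O(n^{-2\varepsilon})$ and $\Phi_0\le n^3$. It follows that whp $\nu_\lambda(G)\le1$ for all $\lambda\notin\Lambda$.

**No missing frequency.** A switch is a path $y_1y_2y_3$ with its port at $y_1$. Each $y_i$ carries three branches, with nine nodes in total, in one of two forms:

- Form I: three paths with three nodes each.
- Form II: one leaf, and two nodes that each carry three leaves.

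Each of the eight shapes has probability bounded below by a positive constant.

By Lemma B.4, we need only consider $\deg\lambda>12$. Put $\varphi=4\lambda^3-3\lambda$, and suppose an eigenvector has value $\varphi$ at $y_i$. In Form I, each path has values $2\lambda^2-1,\ \lambda,\ 1$. In Form II, the single leaf has value $4\lambda^2-3$, the two other neighbors have value $\lambda^2$, and their leaves have value $\lambda$. Summing over the branches, with $d_x$ the degree of $x$, gives:

| Quantity | Form I | Form II |
|---|---|---|
| sum over the neighbors of $y_i$ | $6\lambda^2-3$ | $6\lambda^2-3$ |
| $\sum d_xv_x^2$ | $24\lambda^4-18\lambda^2+9$ | $24\lambda^4-18\lambda^2+9$ |
| $\sum\sqrt{d_x}\,v_x$ | $3\sqrt2(2\lambda^2+\lambda-1)+3$ | $8\lambda^2+6\lambda-3$ |

Condition on everything except the forms. By the first row, the eigenvalues with $\deg\lambda>12$, and their eigenvectors outside the branches, do not depend on the forms. By the second row, neither do the degree-weighted inner products within an eigenspace.

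For each such $\lambda$ with $\nu_\lambda=1$, we can therefore fix a nonzero eigenvector $v$ that is degree-orthogonal to the confined ones and is independent of the forms outside the branches. It is extended, and $D^{1/2}v$ spans the corresponding eigenspace in $\mathcal N^\perp$.

By the third row,
$$\langle D^{1/2}v,\mathbf 1\rangle=\text{const}+\varsigma(\lambda)\sum_{\text{switches}}\ \sum_{i=1}^3\pm v_{y_i},$$
where the signs record the forms. Here $\varsigma(\lambda)\ne0$, because the two entries of that row differ by a nonzero quadratic over $\mathbb Q(\sqrt2)$.

Put $\varpi=4\lambda-(6\lambda^2-3)/\varphi$. The eigenvector equations give
$$v_{y_2}=\varpi\,v_{y_3},\qquad v_{y_1}=\big(\varpi(\varpi+\lambda)-1\big)v_{y_3}.$$
The rational functions $1$, $\varpi$ and $\varpi(\varpi+\lambda)-1$ grow with orders $0,1,2$ at infinity. A rational linear relation among their values would therefore give a nonzero polynomial equation for $\lambda$ of degree at most eight. So if $v_{y_3}\ne0$, the three entries $v_{y_i}$ are linearly independent over $\mathbb Q$. If $v_{y_3}=0$, then $v$ vanishes on the switch and at its port.

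By Lemmas B.3 and B.5, whp every such $v$ has $v_{y_3}\ne0$ for at least $c_0N$ switches. Write the law of each shape as a mixture that gives constant weight to the uniform law on the eight shapes. Outside probability $e^{-\Omega(N)}$, a constant fraction of these $c_0N$ switches use the uniform law.

Condition on the shapes of all other switches, and identify the rational span of the entries of $v$ with some $\mathbb Q^m\subset\mathbb R^m$. By A4, the inner product vanishes with probability $O(N^{-3/2})$. There are at most $n$ eigenvalues, and $nN^{-3/2}=o(1)$ because $\varepsilon\le1/10$. ∎

### B.9 Proofs of Corollary 4.2 and Proposition 4.3

*Proof of Corollary 4.2.* Take $W=0$ and $b=1$. For each unit eigenvector $u\in\mathcal N^\perp$, let $g$ take the value $\langle Z,u\rangle/\langle\mathbf 1,u\rangle$ at its frequency. Let $g$ vanish at all other frequencies. Theorem 4.1 makes this interpolation problem well defined. The output has the same projection onto $\mathcal N^\perp$ as $Z$. Under the additional hypothesis, $g$ vanishes at every frequency occurring in $\mathcal N$, so the output is $Z$. ∎

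*Proof of Proposition 4.3.* Let $f(x)=\prod_{\lambda\in\Lambda}(x-\lambda)$, of degree $m$. The range of $f(D^{-1}A)$ is $\bigoplus_{\lambda\notin\Lambda}E_\lambda(G)$. Let $V^*$ be the union of the supports of the confined eigenvectors, so $|V^*|\le\delta n/4$. The rows of $f(D^{-1}A)$ outside $V^*$ have rank at most $\sum_{\lambda\notin\Lambda}\nu_\lambda(G)=\dim\mathcal N^\perp$.

An entry of this matrix is positive when its two nodes are at distance exactly $m$, and zero when they are farther apart. With probability $1-o(1)$, all but $\delta n/4$ nodes have balls of radius $2m$ of bounded size. So we can greedily choose $cn$ such nodes in $\Omega\setminus V^*$ at mutual distance greater than $2m$. Their rows are nonzero and have disjoint supports. Hence $\dim\mathcal N^\perp\ge cn$.

For the second claim, take a prime $p$ of order $c'\log n$, with $c'$ small. With probability $1-o(1)$, two components of $G$ are paths with $p+1$ nodes. Both have the eigenvalue $\cos(2\pi/p)$, which has degree $(p-1)/2$ and so eventually lies outside any fixed finite set. An eigenvalue is a Dirichlet eigenvalue of the support of each of its eigenvectors, so every such support has at least $(p-1)/2$ nodes. With a threshold of $o(\log n)$, this multiple eigenspace would lie in $\mathcal N^\perp$. ∎
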